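# Functional Dependence without Contraction: Potential-Maximizing Equilibria of Monotone Spatial Autoregressive Models with Generic or Persistent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We establish weak dependence for nonlinear spatial autoregressive models with arbitrarily strong interactions, on irregular lattices of any dimension. The response function is bounded and nondecreasing and may be discontinuous. The spatial coefficient is nonnegative, the weights are nonnegative and symmetric up to row scaling, and the outcome is the greatest potential-maximizing equilibrium. Suppose the weights have finite range, the regressors are bounded, and the errors are independent with densities of uniformly bounded variation. Then, for a topologically generic choice of one regressor, the outcome is functionally dependent at an exponential rate at every parameter value that gives this regressor a nonzero coefficient. If instead the regressor is a sufficiently persistent Gaussian field, then with probability one a conditional central limit theorem holds at all such parameter values, for local statistics with nondegenerate variance. Both results follow from an explicit condition on regional shocks that replaces contraction. In dimensions three and higher, this condition is sharp up to a logarithmic factor.

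**Key words:** spatial functional dependence, spatial autoregressive model, discrete choice, multiple equilibria, potential game, central limit theorem

**JEL:** C10, C21, C25, C57

## 1. Introduction

Nonlinear spatial autoregressive (SAR) models describe adoption decisions, ratings, shares and censored outcomes that respond to the outcomes of neighbors. Their asymptotic theory rests on a weak dependence concept, such as near-epoch dependence (Jenish and Prucha, 2012) or spatial functional dependence (FD; Wu, Jiang and Xu, 2025). These concepts are usually verified by assuming that the model is a contraction. See Xu and Lee (2015), Wu et al. (2025), and Jiang, Wang, Wu and Xu (2025). For discrete outcomes, Leung (2019) uses a branching process condition, which also limits the strength of interactions.

Such conditions exclude the strong complementarities that motivate much of the interest in social interactions (Brock and Durlauf, 2001). Wu et al. (2025, end of Section 4) point out that their criteria need both a Lipschitz response and a contraction, and they leave the other cases open. The restriction cannot simply be deleted. The simultaneous probit model contains the random field Ising model, which has long-range order in dimensions $d\ge3$ (Imbrie, 1985; Ding and Zhuang, 2024).

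We show that this failure is exceptional among the heterogeneous arrays for which spatial FD was designed. Throughout, the response is bounded and nondecreasing, interactions are complementary and symmetric up to row scaling, and the greatest potential maximizer is selected. The dimension is arbitrary.

(1) Suppose the index contains independent regional shocks with densities bounded by $\bar f$, on regions of size $r$ with bounded local count. For finite-range weights, exponential FD holds once $\lambda\bar f\log r/r$ is below a constant, where $\lambda$ is the spatial coefficient. Power-law weights give polynomial FD for large $r$ (Theorem 3.1). For $d\ge3$, the factor $r/\log r$ cannot be improved beyond order $r$ (Proposition 4.1).

(2) Suppose there are no regional shocks, the weights have finite range, the regressors are bounded, and the errors are independent with densities of uniformly bounded variation. Fix a compact parameter space on which one regressor has a nonzero coefficient. For an open and dense set of values of that regressor, exponential FD holds uniformly over the parameter space, however large $\lambda$ is (Theorem 3.2).

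(3) In the same model, let that regressor be a stationary Gaussian field with enough low-frequency variation. An example is the covariance $(1+\text{distance})^{-a}$ with $0<a<2$ and $a\le d$. For almost every realization, bounded Lipschitz local statistics with nondegenerate variance obey a conditional central limit theorem (CLT) at all these parameter values (Theorem 3.3 and Corollary 3.2).

The genericity in (2) is topological. It makes no claim about a typical draw of i.i.d. regressors.

The proofs start from a deterministic fact. A subsidy of order $\lambda\log r/r$ on a belt of width $r$ outweighs, for everyone outside the belt, any change of behavior in the region that the belt surrounds. Variation of the index at scale $r$ masks a subsidy this small. This yields a contraction for the influence of regions, even when the model has no contraction for individuals.

Section 2 sets up the model. Section 3 states the results. Section 4 gives examples and counterexamples, Section 5 compares the results with earlier work, and Section 6 concludes. All proofs are in the appendices.

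**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ the supremum norm. Distances between locations use $\|\cdot\|_\infty$, and $d_{ij}=\|i-j\|_\infty$. A cube is a product of half-open intervals of equal length. Inequalities between vectors hold coordinatewise. Positive constants $C,c$ may change from line to line and never depend on $n$. We often omit the subscript $n$.

## 2. The Model and Its Dependence Coefficients

### 2.1. The Model and the Selected Equilibrium

There are $n$ units located in $D_n\subset\mathbb R^d$. Given an index $v_{i,n}$ that collects regressors and errors, the outcomes solve

$$Y_{i,n}=F_{i,n}\Big(\lambda\sum_{j\in D_n}w_{ij,n}Y_{j,n}+v_{i,n}\Big).\tag{2.1}$$

**Assumption 1.** *Distinct units satisfy $d_{ij}\ge1$.*

**Assumption 2.** *(1) Each $F_{i,n}:\mathbb R\to[0,1]$ is nondecreasing and right-continuous, and $\lambda\ge0$.*

*(2) The weights are nonstochastic and nonnegative, with $w_{ii}=0$ and $\sum_jw_{ij}\le1$. There are numbers $\pi_{i,n}\in[1,\bar\pi]$ such that $\pi_iw_{ij}=\pi_jw_{ji}$.*

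**Assumption 3.** *One of the following holds: (1) $w_{ij}=0$ when $d_{ij}>\bar d$, for a constant $\bar d\ge1$; (2) $w_{ij}\le c_wd_{ij}^{-\alpha}$, for constants $c_w$ and $\alpha>d$.*

Assumption 2 imposes neither continuity of $F_{i,n}$ nor an upper bound on $\lambda$. It covers the row normalization of a nonnegative symmetric matrix with zero diagonal whose row sums are bounded away from zero and infinity.

System (2.1) may have many solutions. Put $c_i(y)=\sup_t\{ty-\int_0^tF_i(u)\,du\}\in[0,\infty]$, and define the potential

$$\Phi(y)=\sum_i\pi_i\{v_iy_i-c_i(y_i)\}+\frac\lambda2\sum_{i,j}\pi_iw_{ij}y_iy_j,\qquad y\in[0,1]^{D_n}.\tag{2.2}$$

**Throughout, $Y$ is the greatest maximizer of (2.2).** Lemma A.1 shows that it exists and solves (2.1). When (2.1) has only one solution, $Y$ is that solution. Potential maximization is a standard refinement (Monderer and Shapley, 1996). In finite potential games, it is supported by logit learning (Blume, 1993) and by robustness to incomplete information (Ui, 2001).

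### 2.2. Functional Dependence and Boundary Influence

Suppose $Y$ is generated by independent inputs attached to the units. Let $Y^*_{i,n}(s)$ be the outcome of $i$ when all inputs at distance at least $s$ from $i$ are replaced by independent copies. The $L^p$-FD coefficient of Wu et al. (2025) is

$$\Delta_p(s)=\sup_{n}\max_{i\in D_n}\|Y_{i,n}-Y^*_{i,n}(s)\|_{L^p}.$$

We control a stronger quantity. A *pinning* $P$ fixes the outcomes of some units at 0 or 1. Let $Y^P(v)$ be the greatest maximizer of (2.2) subject to $P$, with the first sum restricted to unpinned units. The pinning $P[S\to a]$ fixes all units of $S$ at $a$ and agrees with $P$ elsewhere.

**Definition 2.1.** *The influence of a set $S$ on unit $i$ is*

$$\Gamma_i^P(S;v)=Y_i^{P[S\to1]}(v)-Y_i^{P[S\to0]}(v)\in[0,1].$$

*The boundary influence coefficients are $b_{i,n}(s)=\mathbb E\,\Gamma_i^{\emptyset}(\{j:d_{ij}\ge s\};v)$ and $b(s)=\sup_{n,i}b_{i,n}(s)$.*

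Suppose each $v_j$ depends only on inputs within distance $r\ge0$ of $j$. By Lemma A.1(iii), both $Y_i$ and $Y_i^*(s)$ lie between the two pinned solutions that define $b_{i,n}(s-r)$. Hence

$$\Delta_p(s)\le b(s-r)^{1/p}\qquad\text{for all }p\ge1,\ s\ge r.\tag{2.3}$$

## 3. Functional Dependence without Contraction

### 3.1. Models with Regional Shocks

**Assumption 4.** *The index is $v_j=\mu_j+\sum_g\psi_{gj}\nu_g$. There are an integer $r$ and constants $K,\bar f$, not depending on $n$, such that:*

*(1) The loadings are nonstochastic and nonnegative, and $\sum_g\psi_{gj}\ge1$ for all $j$.*

*(2) Each region $R_g=\{j:\psi_{gj}>0\}$ is nonempty and lies in a cube $Q_g$ of side $r$. Every cube of side $r$ meets at most $K$ regions.*

*(3) The $\nu_g$ are independent of each other and of $(\mu_j)$, and have densities bounded by $\bar f$.*

The leading case is $v_j=X_j'\beta+\epsilon_j+\nu_{g(j)}$, where $\nu_g$ is a district effect. Regions may also overlap. Define

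$$\ell(L,r)=\frac{2L}{r}\log\big(3^d\bar\pi r^{d+1}\big).$$

**Theorem 3.1.** *Let Assumptions 1, 2 and 4 hold.*

*(1) Under Assumption 3(1), suppose $r\ge6\bar d$ and*

$$\zeta\equiv3^dK\,\lambda\bar f\,\ell(\bar d,r)\le\tfrac12.\tag{3.1}$$

*Then $b(s)\le Ce^{-cs/r}$, where $C$ and $c$ depend only on $d$ and $K$.*

*(2) Under Assumption 3(2), there are $c_0,C>0$, depending only on $d,K,\bar\pi,c_w,\alpha$, with the following property. If $r\ge36$ and $\lambda\bar f\,(r^{-1/2}\log r+r^{(d-\alpha)/2})\le c_0$, then $b(s)\le C(1+s/r)^{d-\alpha}$.*

For fixed $K$, both conditions hold for large $r$, whatever the values of $\lambda$ and $\bar f$. The law of $(\mu_j)$ is unrestricted. If the $\mu_j$ are independent, attach each $\nu_g$ to a unit of $R_g$. Then (2.3) turns the theorem into a bound on $\Delta_p(s)$ for every $p$.

### 3.2. Models with a Generic Regressor

We now return to the usual specification, without regional shocks.

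**Assumption 5.** *The index is $v_{i,n}=\gamma z_{i,n}+x_{i,n}'\beta+\epsilon_{i,n}$, where $z_{i,n}$ is scalar and the $x_{i,n}$ are nonstochastic and uniformly bounded. The errors are independent, and their densities satisfy $\int|f_{i,n}(u+t)-f_{i,n}(u)|\,du\le V|t|$ for all $t$ and a constant $V$.*

Normal, logistic and uniform errors qualify. Write $\theta=(\lambda,\gamma,\beta')'\in\mathbb R^q$ and $\Theta_*=\{\theta:\lambda\ge0,\ \gamma\ne0\}$. In this subsection $z=(z_{i,n})$ is nonstochastic. It belongs to the Banach space $\mathcal Z$ of bounded triangular arrays, with norm $\|z\|_\infty=\sup_{n,i}|z_{i,n}|$.

**Theorem 3.2.** *Let Assumptions 1, 2, 3(1) and 5 hold, and let $\Theta\subset\Theta_*$ be compact.*

*(1) For each $z^0\in\mathcal Z$ there are $C,c>0$ such that, for every $\tau\in(0,1]$, some $z^1$ with $\|z^1-z^0\|_\infty\le\tau$ satisfies*

$$b(s)\le C\exp(-c\tau^3s)\quad\text{for all }s\ge0,\ \theta\in\Theta\text{ and }\|z-z^1\|_\infty\le c\tau^{15d}.$$

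*(2) For $z$ in an open dense subset of $\mathcal Z$, $Y$ is $L^p$-FD on the errors for every $p\ge1$, at an exponential rate that is uniform over $\Theta$.*

*(3) For $z$ in a dense $G_\delta$ subset of $\mathcal Z$, $Y$ is $L^p$-FD at an exponential rate for every $p\ge1$ and every $\theta\in\Theta_*$.*

Thus an arbitrarily small change in one regressor removes long-range dependence from the entire parameter space. The proof uses a finite-size criterion, which can also be examined by simulation for a given design.

For an integer $r$, call $D_n\cap r(g+[0,1)^d)$ *block* $g\in\mathbb Z^d$. The block distance between $g$ and $h$ is $\|g-h\|_\infty$. A *block pinning* leaves each block free, pins it at 0, or pins it at 1. Given an integer $k\ge1$, let $O_i$ be the union of the blocks at block distance greater than $k$ from the block of $i$.

**Proposition 3.1.** *Let Assumptions 1, 2, 3(1) and 5 hold with $z$ nonstochastic, and let $r\ge\bar d$. Suppose $\mathbb E\,\Gamma_i^P(O_i;v)\le\eta$ for all $n$, $i$ and block pinnings $P$, where $\eta>0$ satisfies*

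$$(4k+3)^{2d}r^d(1+\lambda V)\sqrt\eta\le\tfrac12.\tag{3.2}$$

*Then $b(s)\le Ce^{-cs/r}$, where $C$ and $c$ depend only on $d$ and $k$.*

### 3.3. Models with a Persistent Regressor

Spatial regressors are often highly persistent (Müller and Watson, 2024). For such regressors we obtain a statement that holds with probability one.

**Assumption 6.** *$z_{i,n}=z(i)$, where $z(\cdot)$ is a centered stationary Gaussian field on $\mathbb R^d$, independent of the errors. Its spectral density is at least $c_z\|\omega\|^{a-d}(1+\|\omega\|)^{-m}$, for some $c_z,m>0$ and some $a\in(0,2)$ with $a\le d$.*

An example is the covariance $(1+\|h\|)^{-a}$, with $m=a+1$. This follows by writing it as a gamma mixture of the covariances $e^{-t\|h\|}$. Let $b_{i,n}(s;\theta,z)$ denote the boundary influence conditional on $z$.

**Theorem 3.3.** *Let Assumptions 1, 2, 3(1), 5 and 6 hold, and let $\Theta\subset\Theta_*$ be compact.*

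*(1) $\mathbb E\,b_{i,n}(s;\theta,z)\le Ce^{-cs}$ for all $n,i,s$ and $\theta\in\Theta$.*

*(2) For each $M>0$ there is $A>0$ such that, almost surely, for all large $n$,*

$$\sup_{\theta\in\Theta}\max_{i\in D_n}b_{i,n}(A\log n;\theta,z)\le n^{-M}.$$

### 3.4. Limit Theorems

A *local statistic* is a sum $S_n=\sum_iH_{i,n}$, where $H_{i,n}$ is a function of $(Y_{j,n}:d_{ij}\le R)$ for a fixed $R$. These functions are uniformly bounded and uniformly Lipschitz. They may depend on nonstochastic regressors and, in Corollary 3.2, on $z$.

**Corollary 3.1.** *Consider either Theorem 3.1 with independent $\mu_j$, or any $z$ and $\theta$ covered by Theorem 3.2. For every local statistic, $n^{-1}(S_n-\mathbb ES_n)\to0$ in $L^1$. Suppose also that $\liminf_n n^{-1}\operatorname{Var}S_n>0$ and, in the case of Theorem 3.1(2), that $\alpha>2d$. Then*

$$(S_n-\mathbb ES_n)/\sqrt{\operatorname{Var}S_n}\xrightarrow{d}N(0,1).$$

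**Corollary 3.2.** *Under the assumptions of Theorem 3.3, almost every $z$ has the following property. For every $\theta\in\Theta_*$ and every local statistic with $\liminf_nn^{-1}\operatorname{Var}(S_n\mid z)>0$, the conditional law of*

$$\{S_n-\mathbb E(S_n\mid z)\}/\sqrt{\operatorname{Var}(S_n\mid z)}$$

*is within 1-Wasserstein distance $O(n^{-1/2}(\log n)^{2d})$ of $N(0,1)$.*

## 4. Examples and Counterexamples

### 4.1. Models Covered

The choice $F=1(\cdot\ge0)$ gives the simultaneous probit and logit models, and a step function gives ordered choice. The choice $F(t)=\min\{1,\max\{0,t\}\}$ gives the two-limit Tobit model. A continuous distribution function gives share models of the kind in Xu and Lee (2015). It also gives the choice probabilities in the incomplete-information game of Lee, Li and Lin (2014), when players observe $v$. In each case the results concern the equilibrium selected in Section 2.1.

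### 4.2. The Size of the Regions

Condition (3.1) requires $r/\log r$ to exceed a multiple of $\lambda\bar f$. The next result shows that this is nearly necessary.

**Proposition 4.1.** *For each $d\ge3$ there is $c_d>0$ with the following property. Whenever $1\le r\le c_d\lambda\bar f$, there is a binary model satisfying Assumptions 1, 2, 3(1) and 4, with $\bar d=\bar\pi=1$, $K=2^d$, normal shocks $\nu_g$ and bounded nonstochastic $\mu_j$, for which*

$$\limsup_{s\to\infty}s^{(d-1)/2}\Delta_2(s)>0.$$

This model violates the FD condition in the CLT of Wu et al. (2025). When $r=1$, its shocks are i.i.d. normal errors. Hence the exceptional set of regressors in Theorem 3.2 can be nonempty.

### 4.3. Selection and Symmetry

Let $D_n=\{1,\dots,n\}$, $F=1(\cdot\ge0)$, $w_{i,i\pm1}=1/2$, $\lambda=8$, $\gamma=1$ and $\beta=0$, with errors uniform on $[-1,1]$. Let $z$ be any array within $1/2$ of $(0,-2,\dots,-2)$. A unit $i\ge2$ then chooses 1 exactly when a neighbor does.

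In the *least* solution of (2.1), all outcomes equal $1(v_1\ge0)$, whose mean lies in $[1/4,3/4]$. So the law of large numbers fails on an open set of regressors. If we keep only the weights $w_{i,i-1}$, the same vector is the unique solution. Theorem 3.2 therefore extends neither to arbitrary selection rules nor to arbitrary directed weights.

## 5. Comparison with Existing Results

Wu et al. (2025, Proposition 4.3) allow signed and directed weights and unbounded responses, but require a Lipschitz contraction. Jiang et al. (2025) remove the metric, and their SAR results also rest on a Lipschitz contraction. Our results use complementarity, symmetry and boundedness instead, and allow discontinuous responses and any $\lambda\ge0$.

The closest results for strong interactions concern the random field Ising model with i.i.d. Gaussian fields on $\mathbb Z^2$. Following the prediction of Imry and Ma (1975), Aizenman and Wehr (1990) proved uniqueness. Aizenman and Peled (2019) proved polynomial decay for translation-invariant finite-range couplings. Ding and Xia (2021) and Aizenman, Harel and Peled (2020) proved exponential decay for nearest-neighbor couplings. Our theorems do not contain these planar i.i.d. results. They cover all dimensions, including those in which the i.i.d. statement is false, as well as irregular weights and general monotone responses.

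That correlated random fields can destroy order in higher dimensions is a prediction of the physics literature (Nattermann, 1983). The restriction $a<2$ agrees with the Imry–Ma scaling argument. Generic uniqueness of translation-invariant equilibrium states is classical (Israel, 1979), but it provides no rate of decay. We know of no earlier open and dense result with an exponential rate, uniform over a parameter space, for models of this kind.

Several ingredients are borrowed. Lemma A.1 is standard lattice programming (Topkis, 1998). Lemma A.2 adapts the ground-state exchange argument of Ding and Xia (2021), which is related to the surface tension bound of Aizenman and Peled (2019). Recursions for worst-case influences and finite-size criteria go back to Dobrushin and Shlosman (1985); see also Weitz (2005). The new steps are to turn exact screening into a linear recursion for the influence of regions, and to pass from random shocks to one deterministic regressor that works at all locations and parameter values.

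## 6. Conclusion

For potential-maximizing equilibria of bounded monotone SAR models with symmetric complementarities, spatial variation in the index can replace contraction. With finite-range weights and independent errors whose densities have uniformly bounded variation, one generic or persistent regressor suffices at every interaction strength.

Three questions are not settled here. (1) Can the logarithm in (3.1) be removed? (2) Does Theorem 3.2 extend to power-law weights? (3) With i.i.d. regressors and $d\ge3$, does exponential FD hold for almost every intercept?

# Appendices

## A. Four Lemmas

In Lemma A.1, pinned values may lie anywhere in $[0,1]$.

**Lemma A.1.** *Under Assumption 2:*

*(i) $Y^P(v)$ exists, is Borel in $v$, and satisfies (2.1) at unpinned units.*

*(ii) Suppose $P\le P'$ pin the same units, and $v'_j\ge v_j+|\lambda'-\lambda|$ at unpinned units. Then $Y^P(v,\lambda)\le Y^{P'}(v',\lambda')$.*

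*(iii) $Y^{P[S\to0]}\le Y^P\le Y^{P[S\to1]}$. The two bounds depend on neither $v$ nor $P$ inside $S$. Also, $\Gamma_i^P(S;v)$ is nondecreasing in $S$.*

*(iv) If $S\subset S_1\cup\dots\cup S_m$, then $\Gamma_i^P(S;v)\le\sum_l\Gamma_i^{P_l}(S_l;v)$ for pinnings $P_l$ that do not depend on $v$. If $P$ is a block pinning and the $S_l$ are blocks, the $P_l$ are block pinnings.*

**Proof.** (i) The potential is upper semicontinuous on a compact set and is finite somewhere. Since the weights are nonnegative,

$$\Phi(y\vee y')+\Phi(y\wedge y')\ge\Phi(y)+\Phi(y').$$

The maximizers therefore form a nonempty compact set closed under $\vee$, and this set has a greatest element. By convex duality, the maximizers of $ty-c_i(y)$ form the interval $[F_i(t-),F_i(t)]$. Maximizing in one coordinate and taking the greatest maximizer gives (2.1). Limits of maximizers along a convergent sequence of indices are maximizers. So each $Y_i^P$ is upper semicontinuous in $v$, and hence Borel.

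(ii) Let $y,y'$ be the two solutions and $\Phi,\Phi'$ the two potentials. The vector $y\wedge y'$ is feasible for $P$, so the displayed inequality gives $\Phi(y\vee y')\ge\Phi(y')$. The polynomial $\Phi'-\Phi$ is nondecreasing in each unpinned coordinate, because the rows of the weights sum to at most one. Thus $\Phi'(y\vee y')\ge\Phi'(y')$. Since $y\vee y'$ is feasible for $P'$, it follows that $y\le y'$.

(iii) Pinning $S$ at the values of $Y^P$ leaves the greatest maximizer unchanged. The bounds now follow from (ii). Applying them to $P[S\to0]$ and $P[S\to1]$, with a larger set in place of $S$, gives the last claim.

(iv) By (iii), we may take $S=\bigcup_lS_l$. Put $P_1=P[S\to0]$ and $P_{l+1}=P_l[S_l\to1]$. Then $Y_i^{P_{l+1}}-Y_i^{P_l}\le\Gamma_i^{P_l}(S_l;v)$ by (iii). Sum over $l$. ∎

**Lemma A.2.** *Under Assumption 2, let $y=Y^{P[S\to1]}(v)$, $y'=Y^{P[S\to0]}(v+\phi)$ and $u=(y-y')_+$. If $E\cap S=\emptyset$ and $u$ is not identically zero on $E$, then*

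$$\sum_{i\in E}\pi_i\phi_iu_i<\lambda\sum_{i\in E}\pi_iu_i\sum_{j\notin E}w_{ij}u_j.\tag{A.1}$$

**Proof.** Let $e=u1_E$, which vanishes at all pinned units. Let $\Phi,\Phi'$ be the two potentials. Optimality gives $\Phi(y-e)\le\Phi(y)$. Because $y'$ is the greatest maximizer and $e\ne0$, we also have $\Phi'(y'+e)<\Phi'(y')$.

Add these inequalities. On the support of $e$, the two vectors have exchanged coordinates, so the terms in $c_i$ are finite and cancel. The terms in $v_i$ cancel as well. With the symmetric matrix $J=(\lambda\pi_iw_{ij})$, what remains is

$$\sum_i\pi_i\phi_ie_i-\langle e,J(y-y'-e)\rangle<0.$$

Since $y-y'-e\le u1_{E^c}$ and $J$ is nonnegative, (A.1) follows. ∎

**Lemma A.3 (Screening).** *Let Assumptions 1 and 2 hold. Let $L\ge1$, let $r\ge6L$ be an integer, and let $S$ lie in a cube $Q$ of side $r$. Put $B=\{j\in D_n:\operatorname{dist}(j,Q)<r\}$ and*

$$\phi_i=\lambda\,\ell(L,r)1(i\in B)+\lambda\sum_{j\in B:\,d_{ij}>L}w_{ij}.\tag{A.2}$$

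*Then $Y_i^{P[S\to1]}(v)\le Y_i^{P[S\to0]}(v+\phi)$ for all $P$, all $v$ and all $i\notin B$.*

**Proof.** Define $u$ as in Lemma A.2, and suppose $u_i>0$ for some $i\notin B$. Write $\ell=\ell(L,r)$ and $m=\lceil r/L\rceil-2$. Then $(m+1)L<r$ and $m-1\ge r/(2L)$. Put

$$E_k=\{j:\operatorname{dist}(j,Q)>kL\},\qquad M_k=\sum_{j\in E_k\cap B}\pi_ju_j.$$

Inequality (A.1) applies to $E_k$ for $0\le k\le m$. In particular, $\lambda>0$.

Since $E_k^c\subset B$ and $u\le1$, the second term of (A.2) absorbs all pairs with $d_{ij}>L$ on the right side of (A.1). Each remaining pair has $i\in E_k\setminus E_{k+1}\subset B$. For $k\ge1$, it also has $j\in E_{k-1}\cap B$, so that $u_j\le M_{k-1}$. With the convention $M_{-1}=1$, we obtain

$$\ell M_k<(M_k-M_{k+1})\min\{1,M_{k-1}\},\qquad0\le k\le m.\tag{A.3}$$

It follows that $M_{k+1}\le e^{-\ell}M_k$. By Assumption 1, $M_0\le\bar\pi(3r)^d$. Hence

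$$M_{m-1}\le\bar\pi(3r)^de^{-\ell r/(2L)}=1/r\le\ell.$$

At $k=m$, (A.3) now gives $\ell M_m<\ell M_m$, a contradiction. ∎

**Lemma A.4.** *Let the errors satisfy Assumption 5.*

*(i) If $\chi$ is Borel with values in an interval of length $\Omega$, and $\phi$ is nonstochastic, then $|\mathbb E\chi(\epsilon+\phi)-\mathbb E\chi(\epsilon)|\le\Omega V\sum_j|\phi_j|$.*

*(ii) Under Assumption 2, if $\mu,\mu'$ are nonstochastic and $|\lambda'-\lambda|+\|\mu'-\mu\|_\infty\le t$, then*

$$\mathbb E\,\Gamma_i^P(S;\mu'+\epsilon,\lambda')\le\mathbb E\,\Gamma_i^P(S;\mu+\epsilon,\lambda)+2Vt\,|D_n\setminus S|.$$

**Proof.** For (i), subtract a constant so that $0\le\chi\le\Omega$, and shift one coordinate at a time. For (ii), Lemma A.1(ii) bounds the solution pinned at 1 from above by its version at $(\mu+\epsilon+t,\lambda)$. It bounds the solution pinned at 0 from below by its version at $(\mu+\epsilon-t,\lambda)$. Both depend only on the errors outside $S$. Apply (i) to each. ∎

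## B. Proofs for Section 3

**Proof of Theorem 3.1.**

*Step 1. A recursion.* Fix $n$ and $i$, and write $(\Psi\nu)_j=\sum_g\psi_{gj}\nu_g$. Define

$$I(g)=\sup_{\mu,P}\mathbb E\,\Gamma_i^P(R_g;\mu+\Psi\nu)\le1,$$

where the supremum is over all nonstochastic $\mu$ and all pinnings. The regions cover $D_n$. Conditioning on $\mu$ and using Lemma A.1(iv), we get, for every $P$ and $S$,

$$\mathbb E\,\Gamma_i^P(S;v)\le\sum_{g:R_g\cap S\ne\emptyset}I(g).\tag{B.1}$$

Let $B_g$ and $\phi^g$ be given by Lemma A.3 for the cube $Q_g$, with $L$ chosen below. Put $a_{gh}=\max_{j\in R_h}\phi_j^g$. Assumption 4(1) gives $\sum_h\psi_{hj}a_{gh}\ge\phi_j^g$.

Suppose $i\notin B_g$, and write $P'=P[R_g\to0]$. By Lemmas A.3 and A.1(ii),

$$\Gamma_i^P(R_g;\mu+\Psi\nu)\le Y_i^{P'}(\mu+\Psi(\nu+a_{g\cdot}))-Y_i^{P'}(\mu+\Psi\nu).$$

Add the shifts $a_{gh}$ one at a time. At step $h$, absorb the earlier shifts into a nonstochastic $\tilde\mu$, and condition on all shocks except $\nu_h$. The outcome is then a nondecreasing function $\chi(\nu_h)$. By Lemma A.1(iii), its oscillation is at most $\Gamma_i^{P'}(R_h;\tilde\mu+\Psi\nu)$, which does not depend on $\nu_h$. The conditional mean increment is at most

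$$\bar f\int\{\chi(t+a_{gh})-\chi(t)\}\,dt=\bar fa_{gh}\{\chi(\infty)-\chi(-\infty)\}.$$

Taking expectations, summing over $h$ and taking the supremum, we obtain

$$I(g)\le\bar f\sum_ha_{gh}I(h)\qquad\text{whenever }i\notin B_g.\tag{B.2}$$

We also note a consequence of Assumption 4(2). For every point $x$ and integer $k\ge1$,

$$|\{g:\operatorname{dist}(x,Q_g)<kr\}|\le K(2k+2)^d.\tag{B.3}$$

*Step 2. Finite range.* Take $L=\bar d$. Then $a_{gh}\le\lambda\ell(\bar d,r)$, and $a_{gh}=0$ unless $R_h$ meets $B_g$. There are at most $3^dK$ such $h$. Each satisfies $\operatorname{dist}(i,Q_h)\ge\operatorname{dist}(i,Q_g)-2r$. Induction in (B.2) gives

$$I(g)\le\zeta^{\lfloor\operatorname{dist}(i,Q_g)/(2r)\rfloor},\tag{B.4}$$

with $0^0=1$. A region that meets $\{j:d_{ij}\ge s\}$ has $\operatorname{dist}(i,Q_g)\ge s-r$. Part (1) follows from (B.1), (B.3) and (B.4).

*Step 3. Power-law weights.* Take $L=\sqrt r$. Let $o_g$ be the center of $Q_g$, and put

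$$\rho(x)=(1+\|x\|_\infty/r)^{-\alpha},\qquad\eta_r=r^{-1/2}\log r+r^{(d-\alpha)/2}.$$

Assumption 1 gives $\sum_{j:d_{ij}>L}w_{ij}\le CL^{d-\alpha}$, so $a_{gh}\le C\lambda\eta_r$ for all $g,h$. If $\|o_g-o_h\|_\infty>4r$, the distance between $R_h$ and $B_g$ is at least $\|o_g-o_h\|_\infty/2$. In that case $a_{gh}\le C\lambda r^d\|o_g-o_h\|_\infty^{-\alpha}$. Together these bounds give

$$a_{gh}\le C\lambda\eta_r\,\rho(o_g-o_h).$$

By (B.3), $\sup_x\sum_h\rho(o_h-x)\le C$. One of $\|o_g-o_h\|_\infty$ and $\|o_h-i\|_\infty$ is at least $\|o_g-i\|_\infty/2$. Therefore

$$\sum_h\rho(o_g-o_h)\rho(o_h-i)\le C\rho(o_g-i).$$

Let $M=\max_gI(g)/\rho(o_g-i)$, which is finite. When $i\in B_g$, this ratio is at most $(5/2)^\alpha$. Otherwise (B.2) bounds it by $C\lambda\bar f\eta_rM$, which is at most $M/2$ for small $c_0$. Hence $M\le(5/2)^\alpha$. Part (2) follows from (B.1) and (B.3). ∎

**Proof of Proposition 3.1.** Fix a unit $i$ in block $g_0$. Define $\tilde I(g)=\max_P\mathbb E\,\Gamma_i^P(g;v)$, where the maximum is over block pinnings.

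Suppose $\|g-g_0\|_\infty>2k+1$. Measuring block distance from $g$, let

- $H$ be the union of the blocks at distance $k+1$;
- $H'$ be the union of the blocks at distance $k+2$;
- $U$ be the union of the blocks at distance at most $2k+1$.

The set $U$ consists of $N=(4k+3)^d$ blocks. It contains $H$ and $H'$ and has at most $Nr^d$ units.

Fix a block pinning $P$, put $\phi=\lambda\sqrt\eta\,1_{H'}$, and define

$$y=Y^{P[g\to1]}(v),\qquad y^0=Y^{P[g\to0]}(v),\qquad y'=Y^{P[g\to0]}(v+\phi)\ge y^0.$$

Let $G$ be the event that $\Gamma_j^P(O_j;v)\le\sqrt\eta$ for all $j\in H$. It depends only on the errors in $U$. By Markov's inequality, $\mathbb P(G^c)\le Nr^d\sqrt\eta$.

For $j\in H$, block $g$ lies in $O_j$. So on $G$ we have $(y_j-y_j')_+\le y_j-y_j^0\le\sqrt\eta$ for all $j\in H$. Let $E$ be the union of the blocks at distance at least $k+2$ from $g$. Every link between $E$ and its complement joins $H'$ to $H$. On $G$, the right side of (A.1) is therefore no larger than the left side. By Lemma A.2, $y\le y'$ on $E$, and in particular $y_i\le y_i'$.

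Now condition on the errors outside $U$. By Lemma A.1(iii), $y_i$, $y_i^0$ and $y_i'$ lie in a fixed interval of length $\Omega=\Gamma_i^P(U;v)$. Thus

$$y_i-y_i^0\le(y_i'-y_i^0)+\Omega1_{G^c}.$$

By Lemma A.4(i), the conditional mean of the right side is at most $Nr^d(1+\lambda V)\sqrt\eta\,\Omega$. Lemma A.1(iv) and (3.2) give

$$\tilde I(g)\le\tfrac12\max_{\|h-g\|_\infty\le2k+1}\tilde I(h).$$

Hence $\tilde I(g)\le2^{-\lfloor\|g-g_0\|_\infty/(2k+2)\rfloor}$. By Lemma A.1(iv), $b_{i,n}(s)$ is at most the sum of these bounds over $\|g-g_0\|_\infty\ge s/r-1$. This sum is at most $Ce^{-cs/r}$. ∎

**Proof of Theorem 3.2.** We use the Lovász local lemma (Alon and Spencer, 2016, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $p$ and is independent of the collection of all but $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.

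Put $k=4(4d+5dq+1)$ and $r=\lceil C_0\tau^{-3}\rceil$, where $C_0$ will be large. The constants $C$ below do not depend on $\tau$ or $C_0$.

*Step 1. A random perturbation.* Fix $n$. Let $\xi_g$ be i.i.d. uniform on $[-\tau,\tau]$ and independent of the errors. Set $z_j^\xi=z_j^0+\xi_g$ on block $g$.

For each $\theta\in\Theta$, Assumption 4 holds with the nonempty blocks as regions, $\nu_g=\gamma\xi_g$, $K=2^d$ and $\bar f\le C/\tau$. For large $C_0$, we have $r\ge6\bar d$ and

$$\zeta\le C\log r/(\tau r)\le r^{-1/2}\le1/2.$$

Let $m_i^P(\theta,z)$ be the expectation of $\Gamma_i^P(O_i;v)$ over the errors alone. The blocks in $O_i$ are at distance at least $kr$ from $i$. By (B.1), (B.3) and (B.4),

$$\mathbb E_\xi\,m_i^P(\theta,z^\xi)\le C\zeta^{k/2}\le Cr^{-k/4}.\tag{B.5}$$

*Step 2. One perturbation for all locations.* Take an $r^{-5d}$-net $\Theta_r\subset\Theta$ with at most $Cr^{5dq}$ points. For a nonempty block $g$, let $\mathcal B_g$ be the event that $m_i^P(\theta,z^\xi)>r^{-3d}/2$ for some $i$ in $g$, some $\theta\in\Theta_r$ and some block pinning $P$.

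Only the restriction of $P$ to the $(2k+1)^d$ blocks around $g$ matters. So the number of relevant pinnings does not depend on $r$. By (B.5), Markov's inequality and a union bound,

$$\mathbb P(\mathcal B_g)\le Cr^{d+5dq+3d-k/4}=C/r.$$

The event $\mathcal B_g$ depends only on the $\xi_h$ with $\|h-g\|_\infty\le k$. For large $C_0$, the local lemma applies with $D+1=(4k+1)^d$. It yields a realization of $\xi$ at which no $\mathcal B_g$ occurs. Choosing one for each $n$ defines $z^1$, and $\|z^1-z^0\|_\infty\le\tau$.

*Step 3. All parameters and nearby arrays.* Let $\theta\in\Theta$ and $\|z-z^1\|_\infty\le r^{-5d}$. Compare $(\theta,z)$ with $(\theta^\circ,z^1)$, where $\theta^\circ$ is a nearest point of $\Theta_r$. Lemma A.4(ii) applies with $t\le Cr^{-5d}$ and $|D_n\setminus O_i|\le Cr^d$. For large $C_0$, it gives

$$m_i^P(\theta,z)\le\tfrac12r^{-3d}+Cr^{-4d}\le r^{-3d}.$$

The value $\eta=r^{-3d}$ satisfies (3.2) for large $C_0$. Proposition 3.1 now proves (1).

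The union of the interiors of the balls in (1), over all $z^0$ and $\tau$, is open and dense. Together with (2.3), applied with dependence radius zero, this proves (2). For (3), write $\Theta_*$ as a countable union of compact sets and apply Baire's theorem. ∎

**Proof of Theorem 3.3.**

*Step 1. The regressor contains regional shocks.* Choose a smooth $\psi\ge0$, compactly supported in $(-1/2,3/2)^d$, with $\psi\ge1$ on $[0,1]^d$. For an integer $t\ge1$, put $\psi_{gj}=\psi(j/t-g)$ for $g\in\mathbb Z^d$. After empty regions are dropped, these loadings satisfy Assumption 4(1)–(2) with $r=2t$ and $K=5^d$.

For real numbers $(e_j)_{j\in D_n}$, let $h(y)=\sum_je_j\psi(j/t-y)$ and $\hat e(\omega)=\sum_je_j\exp(\sqrt{-1}\,\omega'j)$. Apply the Sobolev embedding on each unit cube, and then Plancherel's identity:

$$\sum_gh(g)^2\le C\int(1+\|\xi\|)^{2d}|\hat\psi(\xi)|^2|\hat e(\xi/t)|^2\,d\xi.$$

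Since $\hat\psi$ decreases rapidly and $a\le d$,

$$(1+\|\xi\|)^{2d}|\hat\psi(\xi)|^2\le C\|\xi\|^{a-d}(1+\|\xi\|)^{-m}.$$

Substituting $\xi=t\omega$ and using Assumption 6, we get

$$\sum_g\Big(\sum_je_j\psi_{gj}\Big)^2\le C_1t^a\operatorname{Var}\Big(\sum_je_jz_j\Big),$$

with $C_1$ independent of $t$ and $n$. Thus $\operatorname{Var}(z)-(C_1t^a)^{-1}\Psi\Psi'$ is positive semidefinite. Consequently $(z_j)$ has the law of $\Psi\xi+\tilde z$, where the $\xi_g$ are i.i.d. $N(0,(C_1t^a)^{-1})$ and $\tilde z$ is an independent Gaussian vector.

Assumption 4 therefore holds with $\nu_g=\gamma\xi_g$ and $\bar f\le Cr^{a/2}$, uniformly over $\Theta$. This gives $\zeta\le Cr^{a/2-1}\log r$, which tends to zero because $a<2$. Theorem 3.1(1), applied with one large $r$, proves (1).

*Step 2. Uniformity.* Take an $n^{-M-3}$-net of $\Theta$ with $O(n^{q(M+3)})$ points. By (1), the probability that $b_{i,n}(A\log n;\theta,z)>n^{-M}/2$ for some $i$ and some net point is

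$$O\big(n^{1+q(M+3)+M-cA}\big).$$

This is summable for large $A$. So is $\mathbb P(\max_{j\in D_n}|z_j|>n)$. By the Borel–Cantelli lemma, almost surely neither event occurs for large $n$. For such $n$, Lemma A.4(ii) shows that moving from the net to any $\theta\in\Theta$ adds at most $Cn^2n^{-M-3}$. This proves (2). ∎

**Proof of Corollary 3.1.** The argument for (2.3) and the Lipschitz property bound the $L^p$-FD coefficient of $\{H_{i,n}\}$ by $Cb(s-R-r)^{1/p}$ for $s\ge R+r$. Here $r=0$ in the setting of Theorem 3.2.

For uniformly bounded arrays under Assumption 1, Wu et al. (2025, Theorem 3.4) prove the $L^1$ law of large numbers when the $L^1$-FD coefficient tends to zero. Their Theorem 3.5 gives the CLT when $\liminf_nn^{-1}\operatorname{Var}S_n>0$ and the $L^2$-FD coefficient is $O(s^{-\kappa})$ for some $\kappa>d/2$. Our coefficients decay exponentially, except under Theorem 3.1(2). There $\kappa=(\alpha-d)/2$, which exceeds $d/2$ when $\alpha>2d$. ∎

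**Proof of Corollary 3.2.** Apply Theorem 3.3(2), with $M=2$, to countably many compact sets that cover $\Theta_*$. Fix $z$ in the resulting event of probability one, fix $\theta$, and work conditionally on $z$.

Let $\tilde Y_j$ be the outcome of $j$ when all units at distance at least $A\log n$ from $j$ are pinned at 0. By Lemma A.1(iii), $\|Y_j-\tilde Y_j\|_{L^2}\le1/n$ for large $n$. Let $\tilde S_n$ be the statistic computed from the $\tilde Y_j$. Then $\|S_n-\tilde S_n\|_{L^2}\le C$. The standardized versions of $S_n$ and $\tilde S_n$ therefore differ by $O(n^{-1/2})$ in $L^2$.

The summands of $\tilde S_n$ have a dependency graph with neighborhoods of size $D=O((\log n)^d)$. For $n$ uniformly bounded summands with such a graph and total variance $\sigma^2$, the Wasserstein distance from the standardized sum to $N(0,1)$ is at most

$$C\big(D^2n\sigma^{-3}+D^{3/2}n^{1/2}\sigma^{-2}\big)$$

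(Ross, 2011, Section 3.2). Here $\sigma^2\ge cn$ for large $n$, and the claim follows. ∎

## C. Proof of Proposition 4.1

We use the zero-temperature case of the long-range order theorem of Ding and Zhuang (2024); for $d=3$, see also Imbrie (1985). For each $d\ge3$, there is $\varepsilon_d>0$ with the following property. Let $h_g$ be i.i.d. $N(0,\varepsilon^2)$ with $0<\varepsilon\le\varepsilon_d$. Let $\sigma$ maximize $\sum_{g\sim g'}\sigma_g\sigma_{g'}+\sum_gh_g\sigma_g$ over $\pm1$ spins on $\{-N,\dots,N\}^d$, with exterior spins equal to $+1$. Then $\mathbb P(\sigma_0=1)\ge3/4$ for every $N$.

*Step 1. The model.* Let $D$ consist of the integer points in the cubes $r(g+[0,1)^d)$ with $\|g\|_\infty\le N$. These blocks are the regions, with unit loadings. Take $F=1(\cdot\ge0)$, and $w_{ij}=1/(2d)$ when $\|i-j\|=1$, with all other weights zero. Let $\nu_g\sim N(0,\tau^2)$, where $\tau=1/(\sqrt{2\pi}\bar f)$.

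Let $k_i$ be the number of neighbors of $i$ in $D$, and put $J=\lambda/(4d)$. For $t\in[-1,1]$, set $\mu_i=-Jk_i+tJ(2d-k_i)$. By (2.1), $Y$ is binary. For $t=\pm1$ and binary $y$, the potential equals, up to a constant,

$$\tilde\Phi(y)=\sum_{i\in D}\nu_{g(i)}y_i-J\sum_{i\sim j}|y_i-y_j|.$$

Here the second sum runs over the edges of $\mathbb Z^d$, and $y=(1+t)/2$ outside $D$.

*Step 2. Reduction to blocks.* Let $t=\pm1$, and let $\bar Y$ be the blockwise average of $Y$. Averaging preserves the first sum in $\tilde\Phi$. With $e_l$ the coordinate vectors, the triangle inequality gives

$$\sum_{i\sim j}|\bar Y_i-\bar Y_j|\le\frac1r\sum_{l=1}^d\sum_{i\in\mathbb Z^d}|Y_{i+re_l}-Y_i|\le\sum_{i\sim j}|Y_i-Y_j|.$$

Hence

$$\tilde\Phi(Y)\le\tilde\Phi(\bar Y)=\int_0^1\tilde\Phi(1(\bar Y>u))\,du.$$

So almost every level set of $\bar Y$ is a maximizer. In particular, $1(\bar Y>0)\ge Y$ is one. Since $Y$ is the greatest maximizer, it is constant on blocks.

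On block-constant vectors, with $\sigma_g=2y_g-1$, maximizing $\tilde\Phi$ is the Ising problem above with $\varepsilon=4dr\tau/\lambda$. For a suitable $c_d$, the condition $r\le c_d\lambda\bar f$ gives $\varepsilon\le\varepsilon_d$. By symmetry, $m(t)=\mathbb EY_0$ then satisfies $m(1)-m(-1)\ge1/2$.

*Step 3. A lower bound for the FD coefficient.* Let $n_\partial=O(N^{d-1})$ be the number of blocks with $\|g\|_\infty=N$. Divide $[-1,1]$ into $M=\lceil\lambda\sqrt{n_\partial}/\tau\rceil$ equal steps. Along some step, starting at $t_N$ say, $m$ rises by at least $1/(2M)$.

This step raises $\mu_i$ by at most $\lambda/M$, and only in boundary blocks. By Lemma A.1(ii), its effect is at most that of shifting all boundary shocks by $\lambda/M$. The likelihood ratio $\mathcal L$ of that shift satisfies

$$\mathbb E(\mathcal L-1)^2=\exp\{n_\partial\lambda^2/(M\tau)^2\}-1\le e-1.$$

Take $t=t_N$ and $s=(N-1)r$. The coupled outcome $Y_0^*(s)$ is independent of $\mathcal L$. Therefore

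$$\frac1{2M}\le\mathbb E[Y_0(\mathcal L-1)]=\mathbb E[(Y_0-Y_0^*(s))(\mathcal L-1)]\le2\|Y_0-Y_0^*(s)\|_{L^2}.$$

Use these models as rows of a triangular array, and fill the remaining rows with noninteracting units. Then $\Delta_2((N-1)r)\ge cN^{-(d-1)/2}$ for all $N\ge2$. ∎
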